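# On Temporary Affirmative Action as a Loan: Social Learning with Unrecorded Interviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a group keeps the jobs that a temporary hiring subsidy gives it. In a version of the two-stage model of Komiyama and Noda (2020), myopic firms learn about each group from the skills of past hires, but interview signals are not recorded. Later hiring then cancels the effect of a small subsidy on cumulative employment, to first order. With two identical groups of different sizes, the minority can repay more than it received: a subsidy rule that creates $J$ minority jobs in $M$ rounds has a total effect of at most $-\gamma J^2/M+O(\log M)$. Under the Rooney Rule, this holds for every adaptive group subsidy and every minority. When all candidates are interviewed, it holds whenever the minority's population share is at most $1/e$, and this constant cannot be raised. In contrast, jobs created by additional interviews are kept and lead to further jobs.

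## 1 Introduction

*Temporary affirmative action* is a policy that favors a group for a limited time and then leaves the market alone. Komiyama and Noda (2020) give it a rationale based on learning. Firms that rarely hire minority workers have little data about them, and a short subsidy supplies the missing data. They also study the Rooney Rule, in a two-stage model where firms observe an additional signal at an interview.

This paper asks what happens to the jobs that the subsidy created. Suppose that a program gives the minority a thousand additional jobs and then ends. Counting all past and future hires, how many of the thousand remain?

The answer depends on a detail of the two-stage model. The shared history consists of each hired worker's characteristics, group, and skill. If the interview signal is also recorded and subtracted, the usual confidence bounds for ridge regression apply. We study the case in which it is not recorded. A group's record then reflects how selectively its members were hired. A subsidy adds marginal workers to the record, so later firms hire less from the group. This distortion fades as data accumulate, and the long-run hiring *rate* is unaffected. It fades slowly, however, and its *sum* is as large as the program itself.

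We obtain three results. First, a small subsidy is repaid in full. A subsidy of size $\alpha$ paid for $M$ rounds creates on the order of $\alpha M$ jobs, but its total effect is only $O(\alpha^2M)$. This holds for any number of groups with any mean skills.

Second, with two groups, the remainder works against the minority. Under the Rooney Rule, a program that creates order $M$ minority jobs ends with a *net loss* of order $M$. The cumulative effect turns negative within a constant multiple of the program's length. No adaptive schedule avoids this, even if the government knows the true parameters. When everyone is interviewed, we find a sharp condition for the same conclusion, and every minority with a share of at most $1/e\approx37\%$ satisfies it.

Third, interviews have the opposite effect. If firms temporarily interview one more minority candidate, the total gain strictly exceeds the gain made during the program.

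Our firms neglect selection, as a firm that runs ridge regression on the shared history does. We simplify the original model by treating the returns to observable characteristics as known, so that firms learn only group effects. We also take an initial sample of sufficient constant size, which makes long spells of underestimation rare. Our results therefore describe a separate force from the exploration benefit that Komiyama and Noda identify.

## 2 Related Literature

**Affirmative Action.** In Coate and Loury (1993), affirmative action can harm a group by discouraging investment. In Jehiel and Leduc (2024), it creates a stigma that lowers wages. The idea that a preference dilutes a group's reputation is thus known. We determine its cumulative effect on jobs when skills are fixed. Temporary policies have lasting benefits in the referral model of Bolte, Immorlica, and Jackson (2020), and mostly short-lived effects in the experiment of Dianat, Echenique, and Yariv (2022).

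**Selection Neglect.** Esponda (2008) and Jehiel (2018) study equilibria of agents who ignore sample selection. The closest model is that of Schmit and Riquelme (2018), in which users add a private signal to an item's average rating. They prove linear regret for Bernoulli signals and observe that frequently chosen items are penalized. Acemoglu et al. (2022) study Bayesian learning from selected reviews. A recent preprint on coarse learning (arXiv:2612.17088) proves global convergence under self-correcting feedback, in the spirit of our preliminary Theorem 1. Limit beliefs cannot answer our question, because they are the same with and without the policy. To our knowledge, Theorems 2–5 have no counterpart in this literature.

**Multi-armed Bandit.** The success and failure of myopic learning are analyzed by Kannan et al. (2018), Bastani, Bayati, and Khosravi (2021), Slivkins, Xu, and Zuo (2025), and Koh and Li (2026). In these models, the recorded outcome is not selected on an unrecorded signal. Our stability proof uses the maximum-norm contraction idea of Tsitsiklis (1994).

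**Rooney Rule.** Fershtman and Pavan (2020) show that enlarging the minority candidate pool can backfire when minority evaluations are noisier. Our evaluations are equally precise across groups, and it is the subsidy that backfires.

## 3 Model

**Basic Setting.** There is a finite set $G$ of at least two groups. In each round $n=1,2,\dots$, a new firm meets $K_g\ge1$ new candidates from each group $g$ and hires one of them. Let $K=\sum_gK_g$. Candidate $i$ has skill
$$y_i=\theta_{g(i)}+x_i+\eta_i+\epsilon_i .$$
The group effect $\theta_g$ is unknown. The term $x_i$ is the value of the observable characteristics, $\eta_i$ is the interview signal, and $\epsilon_i$ is unpredictable. These three terms are independent centered normal variables with positive variances $\sigma_x^2,\sigma_\eta^2,\sigma_\epsilon^2$, and they are independent across candidates. We write
$$\sigma^2=\sigma_x^2+\sigma_\eta^2,\qquad \sigma_r^2=\sigma_\eta^2+\sigma_\epsilon^2,\qquad \rho=\sigma_\eta^2/\sigma^2 .$$
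Groups are *symmetric* if all $\theta_g$ are equal.

The firm observes $\eta_i$ only for its finalists. We consider two formats, each of which stays in place permanently. Under *open interviews*, every candidate is a finalist. Under the *Rooney Rule*, each group has one finalist, its candidate with the greatest $x_i$.

**Prediction.** The shared data contain $(x_i,g(i),y_i)$ for all past hires and for an initial sample of $N^{(0)}$ unselected workers from each group. We fix $N^{(0)}\ge96\sigma_r^2/\sigma^2$, a constant that we have not optimized.

Let $N_g(n)$ count the group-$g$ hires in rounds $1,\dots,n$, and let $S_g(n)$ be the sum of $y_i-x_i$ over the group's data. For a fixed $\lambda\ge0$, the ridge estimator is
$$\hat\theta_g(n)=S_g(n)/W_g(n),\qquad W_g(n)=\lambda+N^{(0)}+N_g(n).$$

**Mechanism.** Before the candidates of round $n$ arrive, the government announces subsidies $s_g(n)\ge0$. These may be randomized, and may depend on the entire past and on the true parameters. The firm hires the finalist who maximizes
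$$\hat\theta_{g(i)}(n-1)+s_{g(i)}(n)+x_i+\eta_i .$$
The index subsidies of Komiyama and Noda take this form when only group effects are unknown.

A *subsidy mechanism of length* $M\ge2$ pays nothing after round $M$. *Laissez-faire* (LF) never pays anything. A *temporary mechanism* is either a subsidy mechanism or the interview mechanism of Section 7.

**Gain.** We evaluate a mechanism by
$$\mathrm{Gain}_g(N)=\mathbb E[N_g(N)]-\mathbb E^{\rm LF}[N_g(N)].$$
The *direct gain* is $\mathrm{Gain}_g(M)$. The *total gain* is $\mathrm{Gain}_g(\infty)=\lim_N\mathrm{Gain}_g(N)$, which exists by Lemma 10.

Positive constants $c,C$ and the constants in $O(\cdot)$ may depend on the model's parameters, but not on $M$, $N$, or the mechanism.

## 4 Laissez-Faire

Suppose that a firm assigns score $b_g$ to each group $g$. Let $p_g(b)$ be the probability that it hires from $g$. Let $h_g(b)$ be the expected interview signal of the hire, given that the hire is from $g$.

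**Definition 1 (Steady State).** A vector $b^*$ is a *steady state* if $b^*=\theta+h(b^*)$. We write $p_g^*=p_g(b^*)$ and $h_g^*=h_g(b^*)$.

**Theorem 1 (Long-Run Beliefs).** There is a unique steady state. Under laissez-faire and under every temporary mechanism, $\hat\theta(n)\to b^*$ and $N_g(n)/n\to p_g^*$ almost surely. If groups are symmetric, then:

(a) Under open interviews, $b_g^*$ is the same for all groups, and $p_g^*=K_g/K$.

(b) Under the Rooney Rule with two groups and $K_2<K_1$, we have $b_2^*>b_1^*$ and $p_2^*<1/2$.

**Proof.** See Appendix B.1.

Under open interviews, selection inflates the estimates of symmetric groups equally, and hiring is efficient in the limit. Under the Rooney Rule, the minority finalist usually has weaker characteristics and needs a better interview to win. The minority is therefore permanently overestimated relative to the majority, which resembles the belief flipping of Fryer (2007).

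## 5 The Repayment of Subsidies

If interview signals were recorded and subtracted, the estimates would converge to $\theta$ with or without a constant subsidy. We would then have $\mathrm{Gain}_g(\tau M)=\mathrm{Gain}_g(M)+o(M)$ for every fixed $\tau>1$. Unrecorded signals change this conclusion.

**Theorem 2 (Full Repayment to First Order).** Consider either format, any number of groups, and any $\theta$.

(a) For all sufficiently small $\alpha>0$, paying $\alpha$ to group $g$ alone in each of the first $M$ rounds yields $\mathrm{Gain}_g(M)\ge c\alpha M-o(M)$.

(b) Every subsidy mechanism of length $M$ whose subsidies are at most $\alpha$ satisfies
$$|\mathrm{Gain}_g(\infty)|\le C\alpha^2M+o(M)\quad\text{for all }g.$$

**Proof.** See Appendix B.2.

The intuition rests on the difference between average and marginal hires, which is familiar from outcome tests (Ayres, 2002). Consider two symmetric groups under open interviews, and define a hire's *surplus* as her skill minus the expected skill of a worker who is only just hired. The market eventually equalizes the groups' average records, and hence their average surpluses. Each group's number of jobs must then be proportional to its total surplus. A marginal hire adds a job but no surplus, so that job is later taken back.

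The proof makes this precise by constructing an *account* $A_g$. This linear combination of jobs and records predicts the group's eventual number of jobs, and subsidies have no first-order effect on its drift.

## 6 Population Ratio and Backfire

From now on, there are two groups. We determine the sign of the remainder in Theorem 2 and allow subsidies of any size.

**Definition 2 (Backfire).** Subsidies *backfire* on group 2 if there exist $\gamma,\kappa,C>0$ such that every subsidy mechanism, of any length $M$, satisfies
$$\mathrm{Gain}_2(N)\le-\gamma\,\frac{\mathrm{Gain}_2(M)^2}{M}+C\log M+CM\Big(\frac MN\Big)^{\kappa}\quad\text{for all }M\le N\le\infty. \tag{1}$$

In this case, no budget can buy a total gain above $C\log M$. Moreover, suppose that the direct gain is at least $\varepsilon M$. Then there is a constant $\tau(\varepsilon)$ such that, for large $M$, the group has lost at least $\gamma\varepsilon^2M/2$ jobs on net at every date after $\tau(\varepsilon)M$.

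### 6.1 The Rooney Rule

**Theorem 3 (Backfire under the Rooney Rule).** Under the Rooney Rule, subsidies backfire on group 2 whenever $p_2^*<1/2$. In particular, they backfire if groups are symmetric and $K_2<K_1$.

**Proof.** See Appendix B.3.

With one finalist per group, a distortion removes the same amount of surplus from both groups' records. The group with fewer hires spreads this loss over fewer workers, so its average falls further.

### 6.2 Open Interviews

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\mu_k$ be the expected maximum of $k$ independent standard normal variables, and let
$$\mu_K^\circ=\frac{\int u\,\phi(u)^2\Phi(u)^{K-2}\,du}{\int\phi(u)^2\Phi(u)^{K-2}\,du}.$$
In standard units, $\mu_{K_2}$ is the expected quality of the best minority candidate. The number $\mu_K^\circ$ is the expected quality of a marginal hire, who ties for first place among all $K$ candidates.

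**Theorem 4 (The $1/e$ Threshold).** Consider open interviews with symmetric groups and $K_2<K_1$.

(a) If $\mu_{K_2}<\mu_K^\circ$, subsidies backfire on group 2, with $\gamma$ depending only on $(K_1,K_2)$.

(b) If $\mu_{K_2}>\mu_K^\circ$, there are subsidy mechanisms with $\mathrm{Gain}_2(\infty)\ge cM$ for all large $M$.

(c) Case (a) holds whenever $K_2/K\le1/e$. If $K\to\infty$ and $K_2/K\to p>1/e$, case (b) eventually holds.

(d) For every $K_2<K_1$, a sufficiently small constant subsidy $\alpha$ to group 2 yields $\mathrm{Gain}_2(\infty)\le-c\alpha^2M+o(M)$.

**Proof.** See Appendix B.4.

The mechanisms in (b) pay a large subsidy in a small fraction of rounds. Thus, testing a single policy, an occasional reserved position, decides whether *any* subsidy mechanism has a lasting effect of order $M$. Case (a) covers every unbalanced population with $K_2=1$, as well as the population $(10,2)$ that Komiyama and Noda simulate.

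**Remark 1.** The coefficient $\gamma$ in (a) does not depend on $\sigma_\eta$. An arbitrarily small unrecorded signal therefore gives the same leading bound on the total gain. The constants $\kappa$ and $C$, which govern how long repayment takes, do depend on $\sigma_\eta$.

## 7 Additional Interviews

**Definition 3 (Interview Mechanism).** Under open interviews, the *interview mechanism of length* $M$ adds one group-2 candidate to the pool in each of the first $M$ rounds. It pays no subsidy.

**Theorem 5 (Lasting Gain from Interviews).** With symmetric groups, the interview mechanism satisfies
$$\lim_{M\to\infty}\frac{\mathrm{Gain}_2(M)}{M}=\frac{K_1}{K(K+1)},\qquad \liminf_{M\to\infty}\frac{\mathrm{Gain}_2(\infty)}{\mathrm{Gain}_2(M)}>1 .$$

**Proof.** See Appendix B.5.

During the program, every hire must beat a larger field. After it ends, these strong hires make up a larger fraction of the minority's record than of the majority's. Later firms therefore favor the minority.

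## 8 Conclusion

When firms learn from selected records, a temporary subsidy mainly moves a group's jobs to earlier dates, and a small group ends up with fewer jobs in total. A policy that widens the field has a lasting effect instead. An evaluation made when a program ends cannot distinguish the two by counting jobs.

Our counts are undiscounted, and earlier jobs may be valuable in themselves. We have not treated firms that correct for selection, firms that also learn the returns to characteristics, or unconstrained shortlists of two finalists. The sign of the total gain in those settings remains open.

## References

- Acemoglu, D., Makhdoumi, A., Malekian, A., and Ozdaglar, A. (2022). Learning from reviews: The selection effect and the speed of learning. *Econometrica*.
- Ayres, I. (2002). Outcome tests of racial disparities in police practices. *Justice Research and Policy*.
- Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*.
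- Bolte, L., Immorlica, N., and Jackson, M. O. (2020). The role of referrals in immobility, inequality, and inefficiency in labor markets. arXiv:2012.15753.
- *Coarse learning in Markov decision problems* (2026). arXiv:2612.17088.
- Coate, S. and Loury, G. C. (1993). Will affirmative-action policies eliminate negative stereotypes? *American Economic Review*.
- Dianat, A., Echenique, F., and Yariv, L. (2022). Statistical discrimination and affirmative action in the lab. *Games and Economic Behavior*.
- Esponda, I. (2008). Behavioral equilibrium in economies with adverse selection. *American Economic Review*.
- Fershtman, D. and Pavan, A. (2020). "Soft" affirmative action and minority recruitment. arXiv:2004.14953.
- Fryer, R. G. (2007). Belief flipping in a dynamic model of statistical discrimination. *Journal of Public Economics*.
- Jehiel, P. (2018). Investment strategy and selection bias: An equilibrium perspective on overoptimism. *American Economic Review*.
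- Jehiel, P. and Leduc, M. V. (2024). Can affirmative action policies be inefficiently persistent? *European Economic Review*.
- Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., and Wu, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. arXiv:1801.03423.
- Koh, A. and Li, R. (2026). Balanced social learning. arXiv:2610.25814.
- Komiyama, J. and Noda, S. (2020). On statistical discrimination as a failure of social learning: A multi-armed bandit approach. arXiv:2010.01079.
- Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*.
- Schmit, S. and Riquelme, C. (2018). Human interaction with recommendation systems. arXiv:1703.00535.
- Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.
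- Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning*.

## Appendix A: Lemmas

### A.1 One Round

Let $U_g$ be the greatest $x_i+\eta_i$ among the finalists of group $g$, and let $\eta_g$ be that finalist's signal. Let $f_g$ and $F_g$ be the density and distribution function of $U_g$, and let $\chi_g(u)=\mathbb E[\eta_g\mid U_g=u]$. Then
$$p_g(b)h_g(b)=\int\chi_g(u)f_g(u)\prod_{j\ne g}F_j(u+b_g-b_j)\,du, \tag{2}$$
and $p_g(b)$ is the same integral without $\chi_g$. Both integrals are bounded and have bounded derivatives of every order in $b$.

**Lemma 6 (Selection).** In both formats:

(a) $f_g$ is strictly log-concave, and $\chi_g$ is strictly increasing.

(b) $p$ and $h$ are invariant under a common shift of $b$. For $j\ne g$, we have $\partial_jp_g<0$ and $\partial_jh_g>0$.

(c) $p_g(b)\ge c\exp\{-(\max_jb_j-b_g)^2/\sigma^2\}$.

(d) $h_g\ge0$. For $a\ge0$, the hired worker satisfies $\mathbb E[e^{-a(\eta+\epsilon)};\,g\text{ is hired}]\le e^{a^2\sigma_r^2/2}p_g(b)$.

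(e) There is a unique steady state.

**Proof.** (a) The maximum of $k$ standard normal variables has density $k\phi\Phi^{k-1}$, which is strictly log-concave. Under open interviews, $\chi_g(u)=\rho u$. Under the Rooney Rule, let $f$ be the density of the finalist's $x$. Given $U_g=u$, the signal has density proportional to $\phi(\eta/\sigma_\eta)f(u-\eta)$. This family has a strictly monotone likelihood ratio in $u$, so $\chi_g$ is strictly increasing. Gaussian integration by parts gives $\chi_g=-\sigma_\eta^2f_g'/f_g$, so $f_g$ is strictly log-concave.

(b) The invariance and the sign of $\partial_jp_g$ are immediate. By (2), $\partial_jh_g$ is the covariance of $\chi_g(U_g)$ and $-(f_j/F_j)(U_g+b_g-b_j)$, given that $g$ is hired. By (a), both are strictly increasing in $U_g$.

(c) Group $g$ is hired if $U_j\le0$ for all $j\ne g$ and $U_g>\max_jb_j-b_g$. The variable $U_g$ stochastically dominates $\mathcal N(0,\sigma^2)$.

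(d) Given all other variables, the indicator that candidate $i$ is hired is nondecreasing in $\eta_i$ and does not depend on $\epsilon_i$. It is therefore nonnegatively correlated with $\eta_i$ and nonpositively correlated with $e^{-a\eta_i}$. Sum over the candidates of group $g$.

(e) Consider the cube in which each coordinate ranges from $\min_j\theta_j$ to $\max_j\theta_j+\max_jh_j(0)$. On the lower face for $g$, we have $\theta_g+h_g(b)-b_g\ge0$ by (d). On the upper face, (b) gives $h_g(b)\le h_g(0)$, so the reverse inequality holds. The Poincaré–Miranda theorem yields a steady state. If $b$ and $b'$ are steady states and $g$ maximizes $b_g-b_g'$, then $b_g-b_g'=h_g(b)-h_g(b')\le0$ by (b). Exchanging $b$ and $b'$ proves uniqueness. ∎

### A.2 The State

Define
$$R_g(n)=S_g(n)-b_g^*W_g(n),\qquad T_g(n)=W_g(n)-p_g^*n,\qquad X=(R,T),\qquad \bar X(n)=X(n)/n.$$
The deviation $z(n)=\hat\theta(n)-b^*$ satisfies $z_g=\bar R_g/(p_g^*+\bar T_g)$. In particular, $\min(1,|z|)\le C|\bar X|$.

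When a firm uses the scores $b^*+z$, the increment of $X$ has mean
$$\Psi(z)=\Big(\big(p_g(b^*+z)\,[h_g(b^*+z)-h_g^*]\big)_{g\in G},\ \ p(b^*+z)-p^*\Big).$$
The function $\Psi$ is bounded, has bounded derivatives, and vanishes at $0$. Without intervention, the drift of $X$ is $\Psi(z)$, which we write as a function $F(\bar X)$. Since $F$ is bounded and smooth near $0$, we have, on its whole domain,
$$F(\bar X)=B\bar X+O(|\bar X|^2)=B\bar X+Q(\bar X\bar X')+O(|\bar X|^3) \tag{3}$$
for a linear map $Q$. With $D=\mathrm{diag}(p^*)$ and the Jacobians $H=\nabla h(b^*)$ and $P=\nabla p(b^*)$,
$$B(R,T)=(DHD^{-1}R,\ PD^{-1}R).$$

**Lemma 7 (Conserved Directions).** The state space is $\ker B\oplus\operatorname{ran}B$, and $\ker B=\{(R,T):R\in\mathbb Rp^*\}$. There are a norm and $\kappa\in(0,1/4]$ such that, for large $n$, the map $I+B/n$ has norm at most $1$, and at most $1-\kappa/n$ on $\operatorname{ran}B$.

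**Proof.** By Lemma 6(b), $H$ is the generator of an irreducible Markov chain. Its eigenvalue $0$ is algebraically simple, and its other eigenvalues have negative real parts. As $B$ is block triangular, its eigenvalue $0$ has algebraic multiplicity $|G|+1$. Since $H\mathbf 1=P\mathbf 1=0$, the stated subspace lies in $\ker B$, and it has that dimension. Hence $0$ is semisimple and $B$ is stable on its range. Take a Lyapunov inner product on the range, and make the kernel orthogonal to it. ∎

Let $\Pi$ be the projection onto $\ker B$ along $\operatorname{ran}B$. The *account* $A_g(n)$ is the $T_g$-coordinate of $\Pi X(n)$. Let $v_g(z)$ be the $T_g$-coordinate of $\Pi\Psi(z)$. Since $\nabla\Psi(0)z=B(Dz,0)$, we have $\nabla v_g(0)=0$. Thus, under a subsidy mechanism,
$$\mathbb EA_g(k)=O(1)+\sum_{n\le k}\mathbb E\,v_g\big(z(n-1)+s(n)\big),\qquad |v_g(z)|\le C\min(1,|z|^2). \tag{4}$$

### A.3 Stability

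Let $\mathcal F_n$ contain everything realized through round $n$, and let $\omega_n=\sqrt n\log n$. Round $n$ has *intensity at most* $\alpha$ if it has no additional candidate and
$$\mathbb E[\min(1,\max_gs_g(n))\mid\mathcal F_{n-1}]\le\alpha.$$
In such a round, the drift of $X$ is $\Psi(z(n-1))+O(\alpha)$. If $\alpha\le1/2$, all subsidies are at most $1$ with conditional probability at least $1/2$.

**Lemma 8 (Pathwise Stability).** There exist $\alpha_0\in(0,1/2]$, $\delta\in(0,1/4]$, and $m_0$ with the following property. Let $m\ge m_0$, and suppose that all rounds after $m$ have intensity at most $\alpha\le\alpha_0$. With probability at least $1-Cm^{-6}$, both statements below hold.

(a) $|\bar X(n)|\le C(\alpha+(m/n)^\delta)$ for all $n\ge2m$.

(b) If $k\ge2m$ and there is no intervention after round $k$, then $|X(n)|\le C(|X(k)|+\omega_n)$ for all $n\ge k$.

**Proof.** Let $\xi(n)$ be the martingale part of $X(n)$, with $\xi(0)=0$, and let $\ell=(12\sigma_r^2\log m/N^{(0)})^{1/2}$. We work on the following events, required for all $g$.

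- (E1) $|\xi(n)|\le\omega_n$ for all $n\ge m$.
- (E2) $|S_g(n)|\le C_0m$ for all $n\le2m$.
- (E3) $\hat\theta_g(n)\ge-|\theta_g|-\ell$ for all $n$, and $\hat\theta_g(n)\ge-|\theta_g|-1$ whenever $N_g(n)\ge\sqrt m$.

The increments of $X$ and $S_g$ are bounded by i.i.d. sub-Gaussian variables, namely $C(1+\max_i|\eta_i+\epsilon_i|)$ over the round's potential candidates. Hence $\mathbb P(|\xi(n)|>\omega_n)\le Ce^{-c\log^2n}$, and (E1) and (E2) fail with probability $O(m^{-6})$ for a suitable $C_0$.

For (E3), let $Y$ be the sum of $\eta+\epsilon$ over the group's data, and let $j$ be the size of those data. By Lemma 6(d), $\exp(-aY-a^2\sigma_r^2j/2)$ is a supermartingale with initial mean $1$. Take $a=u/\sigma_r^2$. By Ville's maximal inequality, the probability that $Y\le-uj$ at some time with $j\ge j_0$ is at most $\exp(-j_0u^2/2\sigma_r^2)$. Apply this with $(u,j_0)=(\ell,N^{(0)})$ and $(1,\sqrt m)$.

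*Step 1: every group has order $m$ hires by round $2m$.* Call a round in $(m,2m]$ *calm* if all estimates at its start are at most a constant $L$.

Consider the non-calm rounds in which $g$ has the greatest estimate. In each, $g$ is hired with conditional probability at least a constant $c_0$ that does not depend on $L$, by Lemma 6(c). At the start of the last of them, $W_g\le C_0m/L$ by (E2). By (E1), their number is at most $(C_0m/L+1+2\omega_{2m})/c_0$. For a large fixed $L$ and large $m$, at least $m/2$ rounds are therefore calm.

By (E3), Lemma 6(c), and the choice of $N^{(0)}$, each group is hired in a calm round with conditional probability at least $ce^{-2\ell^2/\sigma^2}\ge cm^{-1/4}$. After $\lfloor m/4\rfloor$ calm rounds, it has at least $cm^{3/4}-2\omega_{2m}\ge\sqrt m$ hires. In the remaining calm rounds, its hiring probability is at least $c$, by the second part of (E3). Hence, at $k=2m$,
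$$\min_gW_g(k)\ge ck,\qquad |X(k)|\le Ck. \tag{5}$$

*Step 2: contraction.* Start at any $k\ge2m$ that satisfies (5). Remove the noise by setting
$$\tilde X=X-\xi,\qquad \tilde W_g(n)=\tilde T_g(n)+p_g^*n,\qquad \tilde z_g=\tilde R_g/\tilde W_g,\qquad u_n=\max_g|\tilde z_g(n)|.$$
By (5) and (E1), $u_k$ is at most a constant $\bar u$. We show by induction that $u_n\le\bar u+1$ and $c'n\le\tilde W_g(n)\le2n$ for all $n\ge k$.

Assume these bounds through time $n$. For large $m$, they give $|z(n)-\tilde z(n)|\le C\omega_n/n\le1$. The increment of $\tilde W_g$ is the conditional hiring probability, which is then bounded below by a constant depending only on $\bar u$. Choosing $c'$ below this constant and below half the constant $c$ in (5) preserves the bounds on $\tilde W_g$. Furthermore,
$$\tilde z_g(n+1)=\tilde z_g+\pi_g\big[h_g(b^*+\tilde z)-h_g^*-\tilde z_g\big]+O\Big(\frac{\alpha+\omega_n/n}{n}\Big),$$
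where $\tilde z=\tilde z(n)$ and $\pi_g=p_g(b^*+\tilde z)/\tilde W_g(n+1)\in[c/n,C/n]$.

By Lemma 6(b),
$$h_g(b^*+\tilde z)-h_g^*=\sum_{j\ne g}a_{gj}(\tilde z_j-\tilde z_g)\quad\text{with }0\le a_{gj}\le C.$$
For large $m$, the main term of $\tilde z_g(n+1)$ is thus a combination of the $\tilde z_j$ with nonnegative weights that sum to $1-\pi_g$. For some $\delta\in(0,1/4]$, we obtain $u_{n+1}\le(1-\delta/n)u_n+C(\alpha+\omega_n/n)/n$. Iterating gives
$$u_{n+1}\le\Big(\frac{k}{n+1}\Big)^\delta\Big(u_k+\frac{C\omega_k}{k}\Big)+C\alpha .$$
This closes the induction if $\alpha_0$ is small and $m_0$ is large.

It follows that $|z(n)|\le C(\alpha+(k/n)^\delta)$. Now $R_g=W_gz_g$, and
$$|T(n)|\le|T(k)|+C\sum_{k\le j<n}(|z(j)|+\alpha)+2\omega_n.$$
Therefore $|\bar X(n)|\le C(\alpha+(k/n)^\delta)$. Taking $k=2m$ proves (a), and shows that (5) holds at all later times with new constants.

*Step 3: proof of (b).* Apply Step 2 from $k$ with $\alpha=0$. This gives $|\bar X(n)|\le C$ and $\sum_{n\ge k}|\bar X(n)|/n\le C$. We have $\tilde X(n+1)=\tilde X(n)+F(\bar X(n))$. In the norm of Lemma 7, (3) and (E1) imply
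$$|\tilde X(n+1)|\le\big(1+C|\bar X(n)|/n\big)\,|\tilde X(n)|+C\omega_n/n .$$
The product of the factors in parentheses is bounded, and $\sum_{j\le n}\omega_j/j\le C\omega_n$. ∎

Write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The bound on increments gives $\|X(n)\|_6\le Cn$ under every mechanism.

**Lemma 9 (Moments).** A temporary mechanism of length $M$ satisfies
$$\|X(n)\|_3\le C(\beta+\omega_n)\quad\text{for all }n\ge M \tag{6}$$
with $\beta=M$. If all rounds have intensity at most $\alpha\le\alpha_0$, then $\|\bar X(n)\|_3\le C(\alpha+n^{-\delta/2})$ for all $n$, and (6) also holds with $\beta=\alpha M+M^{1-\delta/2}$.

**Proof.** We apply Lemma 8 with $m\ge\sqrt n$. By Hölder's inequality, its exceptional event contributes at most $Cn/m\le C\sqrt n$ to $\|X(n)\|_3$. The cases $m<m_0$ and $n<2m$ below are covered by $\|X(n)\|_6\le Cn$.

For the first claim, use Lemma 8(b) with $m=\max(M,\lceil\sqrt n\rceil)$ and $k=2m$. For the second, use Lemma 8(a) with $m=\lceil\sqrt n\rceil$. For the third, keep this $m$. If $2m\le M$, use Lemma 8(b) with $k=M$, together with the second claim. Otherwise $M\le C\omega_n$, and the first claim suffices. ∎

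### A.4 Accounts Determine Gains

**Lemma 10 (Accounting).** Under laissez-faire, $\mathbb E N_g(N)=p_g^*N+O(\log N)$. For every temporary mechanism, $\mathrm{Gain}_g(\infty)$ exists. For either applicable value of $\beta$ in Lemma 9, every finite $k\ge M$, and $k\le N\le\infty$,
$$\mathrm{Gain}_g(N)=\mathbb EA_g(k)+O\Big(\log k+\frac{\beta^2}{k}+\beta\Big(\frac MN\Big)^\kappa\Big). \tag{7}$$

**Proof.** We may assume that $M$ exceeds a large constant, and we regard laissez-faire as a mechanism of that constant length. Note that $c\omega_M\le\beta\le2M$.

Let $V_n=\mathbb E[X(n)X(n)']$ and $\mathcal BV=BV+VB'$. As in (2), the second-moment matrix of an increment is a bounded Lipschitz function of $z$. Call its value at zero $\Sigma_0$. By (3) and (6), for $n\ge M$,
$$V_{n+1}=V_n+\frac{\mathcal BV_n}{n}+\Sigma_0+O\Big(\frac{(\beta+\omega_n)^3}{n^2}+\frac{\beta+\omega_n}{n}\Big).$$
In the decomposition of Lemma 7, $\mathcal B$ vanishes on the kernel–kernel block and is stable on the other blocks. Hence $I-\mathcal B$ is invertible, and $I+\mathcal B/n$ is nonexpansive in a suitable norm for large $n$.

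Put $\Sigma=(I-\mathcal B)^{-1}\Sigma_0$. Then $V_n-n\Sigma$ obeys the same recursion without $\Sigma_0$. Summing the errors gives
$$V_n=n\Sigma+O(\beta^2+\sqrt n\log^3n).$$
The vector $q=Q(\Sigma)$ does not depend on the mechanism. The second expansion in (3) now yields
$$\mathbb EX(n+1)-\mathbb EX(n)=\frac{B\,\mathbb EX(n)+q}{n}+O\Big(\frac{\beta^2}{n^2}+n^{-4/3}\Big). \tag{8}$$

Applying $\Pi$ to (8), we get
$$\Pi\,\mathbb EX(N)=\Pi\,\mathbb EX(k)+\Pi q\sum_{k\le n<N}\frac1n+O\Big(1+\frac{\beta^2}{k}\Big), \tag{9}$$
where the error converges as $N\to\infty$.

Next, let $X^\circ\in\operatorname{ran}B$ solve $BX^\circ=-(I-\Pi)q$. Applying $I-\Pi$ to (8) and using Lemma 7 with $\kappa\le1/4$, we get
$$(I-\Pi)\,\mathbb EX(N)=X^\circ+O\big(\beta(M/N)^\kappa\big). \tag{10}$$

Under laissez-faire, (9) and (10) give $\mathbb EX(N)=O(\log N)$. Finally, $\mathrm{Gain}_g(N)$ is the $T_g$-coordinate of $\mathbb EX(N)-\mathbb E^{\rm LF}X(N)$. The harmonic sum and $X^\circ$ cancel in this difference, which proves both the convergence and (7). ∎

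### A.5 Maxima of Normal Variables

Let $w=\phi/\Phi$. We use the inequalities $-1<w'<0$ and $w''>0$, which hold on all of $\mathbb R$ (Sampford, 1953).

**Lemma 11 (Convexity of the Margin).** Let $U_1,U_2$ be independent maxima of $K_1$ and $K_2$ standard normal variables, where $K_1>K_2$, and let $p_g=K_g/K$. The function
$$\zeta(t)=\mathbb E[p_1U_2+p_2U_1\mid U_1-U_2=t]$$
is convex, with $\zeta(0)=\mu_K^\circ$ and $\zeta'(0)<0$.

**Proof.** Given $U_1-U_2=t$, the variable $V=p_1U_2+p_2U_1$ has density proportional to $f_1(u+p_1t)f_2(u-p_2t)$. This gives $\zeta(0)=\mu_K^\circ$.

Let $l_g(u)=(\log f_g)'(u)=-u+(K_g-1)w(u)$. Then $\zeta'(0)$ is the conditional covariance of $V$ and $(p_1l_1-p_2l_2)(V)$. The latter function is strictly decreasing because $K_1>K_2$, so $\zeta'(0)<0$.

For convexity, we use the standard device of realizing a law as the equilibrium of a Langevin diffusion. Let
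$$a(u,t)=l_1(u+p_1t)+l_2(u-p_2t).$$
This function is jointly convex, and $-K\le\partial_ua\le-2$. Using one Brownian motion $\mathsf W$ for all $t$, solve
$$dV_\tau=a(V_\tau,t)\,d\tau+\sqrt2\,d\mathsf W_\tau,\qquad V_0=0.$$
The noise is additive, so each path is smooth in $t$. The derivative $Y=\partial_t^2V_\tau$ solves
$$\frac{dY}{d\tau}=(\partial_ua)\,Y+(\partial_tV_\tau,1)\,\nabla^2a\,(\partial_tV_\tau,1)',\qquad Y_0=0.$$
The last term is nonnegative, so $Y\ge0$. Hence $\mathbb EV_\tau$ is convex in $t$.

The conditional law of $V$ is stationary for this diffusion, and two solutions driven by the same noise approach each other at rate $e^{-2\tau}$. Thus $\mathbb EV_\tau\to\zeta(t)$, and $\zeta$ is convex. ∎

**Lemma 12 (The Constant $1/e$).** If $K_2/K\le1/e$, then $\mu_{K_2}<\mu_K^\circ$. If $K\to\infty$ and $K_2/K\to p>1/e$, then eventually $\mu_{K_2}>\mu_K^\circ$.

**Proof.** Since $(\log w)''=-1-w'<0$, the function $w$ is strictly log-concave. So is its tail integral $\Lambda=-\log\Phi$. The inverse $\psi$ of $-\log\Lambda$ is therefore increasing and strictly concave, with $\psi'=(\Lambda/w)\circ\psi$.

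Let $E$ be standard exponential, and let $\Gamma$ be an independent Gamma$(2,1)$ variable. Put $Y=\log K-\log\Gamma$. The change of variables $u\mapsto\Lambda(u)$ gives
$$\mu_k=\mathbb E\,\psi(\log k-\log E),\qquad \mu_K^\circ=\frac{\mathbb E[\psi(Y)/\psi'(Y)]}{\mathbb E[1/\psi'(Y)]}. \tag{11}$$
Both $\psi$ and $1/\psi'$ are increasing, so $\mu_K^\circ\ge\mathbb E\psi(Y)$.

The product of $\Gamma$ and the independent uniform variable $e^{-E}$ is standard exponential. If $K_2/K\le1/e$, Jensen's inequality in $E$ therefore gives
$$\mu_{K_2}=\mathbb E\,\psi\big(Y+\log(K_2/K)+E\big)<\mathbb E\,\psi\big(Y+\log(K_2/K)+1\big)\le\mathbb E\,\psi(Y)\le\mu_K^\circ .$$

For the second claim, at $u=\psi(y)$ we have $(\log\psi')'(y)=-1+\Lambda(u)(u+w(u))/w(u)$. This lies in $[-1,0]$, and it tends to $0$ as $y\to\infty$ by the normal tail asymptotics. Define
$$\psi_K(y)=\frac{\psi(\log K+y)-\psi(\log K)}{\psi'(\log K)}.$$
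Then $\psi_K(y)\to y$ and $\psi_K'(y)\to1$, locally uniformly. For $y\ge0$, we have $0\le\psi_K\le y$ and $1/\psi_K'\le e^y$. For $y<0$, we have $|\psi_K|\le e^{|y|}$ and $1/\psi_K'\le1$.

The densities of $-\log E$ and $-\log\Gamma$ are $\exp(-y-e^{-y})$ and $\exp(-2y-e^{-y})$. Dominated convergence in (11) thus yields
$$\frac{\mu_{K_2}-\mu_K^\circ}{\psi'(\log K)}\to\log p-\mathbb E\log E+\mathbb E\log\Gamma=\log p+1>0. \qquad∎$$

## Appendix B: Proofs

With two groups, hiring depends only on the score gap $t=b_2-b_1$. We write $\mathsf P(t)=\mathbb P(U_1-U_2<t)$ for the probability of hiring from group 2, and $t^*=b_2^*-b_1^*$.

### B.1 Proof of Theorem 1

Lemma 6(e) gives the steady state. By Lemma 9, $\sum_n\mathbb E|\bar X(n)|^3<\infty$, so $\bar X(n)\to0$ almost surely. This proves both convergence claims.

(a) With equal scores, the identity of the best candidate is independent of her value $x+\eta$. Hence $p_g=K_g/K$ and $h_g=\rho\sigma\mu_K$ for all $g$, which gives the steady state.

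(b) The sum of the two finalists' signals, $\eta_1+\eta_2$, is centered and independent of $U_1-U_2$. Together with $\mathbb E\eta_1=0$, this gives
$$\mathbb E[\eta_2;\,2\text{ is hired}]=\mathbb E[\eta_1;\,1\text{ is hired}]>0.$$
Thus $t^*=h_2^*-h_1^*$ has the sign of $1/p_2^*-1/p_1^*$. If $p_2^*\ge1/2$, then $t^*\le0$ and $p_2^*\le\mathsf P(0)$. But $\mathsf P(0)<1/2$, because $U_1$ strictly dominates $U_2$ stochastically. Hence $p_2^*<1/2$ and $t^*>0$. ∎

### B.2 Proof of Theorem 2

(a) Let $\mathbf 1_g$ be the unit vector of group $g$. During the program, $\hat\theta+\alpha\mathbf 1_g$ is the laissez-faire estimator of a market with parameter $\theta+\alpha\mathbf 1_g$, except that $\alpha\lambda$ is added to $S_g(0)$. This constant does not affect the proofs above. Hence
$$\mathrm{Gain}_g(M)/M\to p_g(b^\alpha)-p_g^*,$$
where $b^\alpha$ is the steady state of that market.

By the implicit function theorem, $y=\partial_\alpha b^\alpha|_{\alpha=0}$ solves
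$$y_j+\sum_{l\ne j}H_{jl}(y_j-y_l)=\mathbf 1[j=g].$$
Evaluating at a smallest coordinate shows that $y\ge0$. Since $y\ne0$, the left side is positive at every largest coordinate, so $g$ is the only such coordinate. Lemma 6(b) then gives $(Py)_g>0$, which proves (a).

(b) If $\alpha>\alpha_0$, then (7) with $k=\beta=M$ gives $|\mathrm{Gain}_g(\infty)|\le CM$, which suffices. Otherwise, (4) and Lemma 9 give $|\mathbb EA_g(M)|\le C(\alpha^2M+M^{1-\delta})$. Apply (7) with $k=M$ and $\beta=\alpha M+M^{1-\delta/2}$. ∎

### B.3 Proof of Theorem 3

We first compute the account in either format. Let
$$\nu_g(t)=\mathbb E[\eta_g\mid U_1-U_2=t],\qquad \nu=p_1^*\nu_2+p_2^*\nu_1,\qquad d=p_1^*h_2^*+p_2^*h_1^*-\nu(t^*).$$
Differentiating in $t$ gives $(p_2h_2)'=\mathsf P'\nu_2$ and $(p_1h_1)'=-\mathsf P'\nu_1$. Since $h_2'<0<h_1'$ by Lemma 6(b), we have $h_g>\nu_g$ for both groups. Thus $d>0$.

Consider the functional $T_2+(p_1^*R_2-p_2^*R_1)/d$. At gap $t$, its drift $v(t)$ satisfies
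$$v(t^*)=0,\qquad v'(t)=\mathsf P'(t)\,\frac{\nu(t)-\nu(t^*)}{d}. \tag{12}$$
The functional agrees with $T_2$ on $\ker B$. It vanishes on $\operatorname{ran}B=\operatorname{ran}\nabla\Psi(0)$, because $v'(t^*)=0$. It is therefore the account $A_2$, and $v$ is $v_2$ written as a function of the gap.

**Lemma 13 (Criterion).** If $v(t)\le-2\gamma(\mathsf P(t)-p_2^*)^2$ for all $t$, then (1) holds with this $\gamma$.

**Proof.** The account $A_2$ is a supermartingale under every subsidy mechanism. For $k\ge M$, (4) and Jensen's inequality give
$$\mathbb EA_2(k)\le\mathbb EA_2(M)\le C-2\gamma\,\frac{(\mathbb EN_2(M)-p_2^*M)^2}{M}\le C'-\gamma\,\frac{\mathrm{Gain}_2(M)^2}{M}.$$
The last step uses $\mathbb E^{\rm LF}N_2(M)=p_2^*M+O(\log M)$. Apply (7) with $\beta=M$ and $k=\min(N,M^2)$, noting that $M^2/k\le1+M(M/N)^\kappa$. ∎

Since $\mathsf P$ is bounded and Lipschitz, the hypothesis of Lemma 13 holds for some $\gamma>0$ whenever
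$$v(t)\le-c\min\big(1,(t-t^*)^2\big)\quad\text{for all }t. \tag{13}$$

Under the Rooney Rule, $\nu_2=-\nu_1$ by the independence used in B.1. Hence $\nu=(p_2^*-p_1^*)\nu_1$. Given $U_1-U_2=t$, the density of $U_1$ is proportional to $f_1(u)f_2(u-t)$. Thus $\nu_1'(t)$ is the conditional covariance of $\chi_1(U_1)$ and $-(\log f_2)'(U_1-t)$, which is positive by Lemma 6(a).

If $p_2^*<1/2$, it follows that $\nu'<0$ everywhere. By (12), $v$ increases up to $t^*$, decreases afterward, and satisfies $v''(t^*)<0$. This proves (13). The symmetric case follows from Theorem 1(b). ∎

### B.4 Proof of Theorem 4

Rescale skills so that $\sigma=1$. We have $t^*=0$, $\nu=\rho\zeta$, and $d=\rho(\mu_K-\mu_K^\circ)$. Equation (12) becomes
$$v'(t)=\mathsf P'(t)\,\frac{\zeta(t)-\zeta(0)}{\mu_K-\mu_K^\circ},$$
which depends only on $(K_1,K_2)$. By Lemma 11, $v$ is strictly increasing on $(-\infty,0)$, and $v''(0)<0$. On $(0,\infty)$, the derivative $v'$ starts negative and changes sign at most once.

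To compute $v(\infty)$, note that
$$\mathbb E[U_1;\,U_1>U_2]=p_1^*\mu_K,\qquad \mathbb E[U_2;\,U_1>U_2]=\mu_{K_2}-p_2^*\mu_K.$$
Therefore
$$v(\infty)=\frac{\mathbb E[p_1^*U_2+p_2^*U_1-\mu_K^\circ;\ U_1>U_2]}{\mu_K-\mu_K^\circ}=p_1^*\,\frac{\mu_{K_2}-\mu_K^\circ}{\mu_K-\mu_K^\circ}.$$

(a) If $v(\infty)<0$, then $\sup_{t\ge\varepsilon}v(t)\le\max(v(\varepsilon),v(\infty))<0$ for every $\varepsilon>0$. Hence (13) holds, and Lemma 13 applies.

(b) If $v(\infty)>0$, fix $\bar s>0$ with $v(\bar s)>0$. In each of the first $M$ rounds, independently pay $\bar s$ to group 2 with probability $\alpha\le\alpha_0$. Since $v$ is bounded and Lipschitz, (4) shows that the conditional drift of $A_2$ is at least
$$\alpha v(\bar s)-C\alpha|\bar X|-C|\bar X|^2.$$
Lemma 9 and (7), with $k=M$ and $\beta=\alpha M+M^{1-\delta/2}$, give
$$\mathrm{Gain}_2(\infty)\ge\big(\alpha v(\bar s)-C\alpha^2\big)M-o(M).$$
The coefficient is positive for small $\alpha$.

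(c) This is Lemma 12.

(d) Since $v$ is bounded and smooth with $v(0)=v'(0)=0$ and $v''(0)<0$,
$$v(t)\le-c(\mathsf P(t)-p_2^*)^2+C\min(1,|t|^3).$$
By Lemma 9 with $\beta=\alpha M+M^{1-\delta/2}$, the expectations of the last term, summed over all rounds, are at most
$$C\sum_{n\le M}(\alpha+n^{-\delta/2})^3+C\sum_{n\ge M}\frac{(\beta+\omega_n)^3}{n^3}\le C\alpha^3M+o(M).$$
The proof of Lemma 13 now gives
$$\mathrm{Gain}_2(\infty)\le-c\,\mathrm{Gain}_2(M)^2/M+C\alpha^3M+o(M).$$
Theorem 2(a) completes the proof for small $\alpha$. ∎

### B.5 Proof of Theorem 5

The first $M$ rounds are laissez-faire in a market with pool $(K_1,K_2+1)$. Theorem 1 for that market gives the stated direct gain. It also shows that $\bar X(M)$ converges to a point at which
$$z_1=z_2=\rho\sigma(\mu_{K+1}-\mu_K)>0,\qquad T_2=-T_1=\frac{K_1}{K(K+1)}.$$

Let $\mathcal X(\tau)=(R(\tau),T(\tau))$ solve $d\mathcal X/d\tau=F(\mathcal X/\tau)$ for $\tau\ge1$, starting from this point. Write $W_g=p_g^*\tau+T_g$ and $z_g=R_g/W_g$. Each $W_g$ is positive and increasing, and $F$ is bounded. Hence the solution exists for all $\tau$, and the vector field is smooth near it. We have $T_1=-T_2$ throughout, and
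$$\frac{dT_2}{d\tau}=\mathsf P(z_2-z_1)-p_2^*,\qquad \frac{dz_g}{d\tau}=\frac{p_g(b^*+z)}{W_g}\,\big[h_g(b^*+z)-h_g^*-z_g\big].$$

We claim that $z_2>z_1$ for all $\tau>1$. As long as $z_2\ge z_1$, the function $T_2$ is nondecreasing. Moreover, $h_1\ge h_1^*$ by Lemma 6(b), so $z_1$ stays positive. At any such time with $z_2=z_1$,
$$\frac{d(z_2-z_1)}{d\tau}=z_1\Big(\frac{p_1^*}{W_1}-\frac{p_2^*}{W_2}\Big)>0,$$
because $W_1<p_1^*\tau$ and $W_2>p_2^*\tau$. Hence the gap becomes positive immediately and cannot return to zero, which proves the claim.

It follows that $T_2$ is strictly increasing, and that $p_1^*R_2\ge p_2^*R_1$. By the formula for the account in B.3, $A_2(\tau)\ge T_2(\tau)$ along the solution.

Fix $\tau\ge2$. For $M\le n\le\tau M$, the process $X(n)/M$ follows the Euler scheme for this equation with step $1/M$, up to a martingale whose maximum tends to zero in probability. Gronwall's inequality gives $X(\lfloor\tau M\rfloor)/M\to\mathcal X(\tau)$ in probability. The convergence also holds in mean, since $\|X(n)\|_6\le Cn$.

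Applying (7) with $k=\lfloor\tau M\rfloor$ and $\beta=M$, we obtain
$$\liminf_{M\to\infty}\frac{\mathrm{Gain}_2(\infty)}{M}\ge T_2(\tau)-\frac C\tau\ge T_2(2)-\frac C\tau .$$
Let $\tau\to\infty$. Since $T_2(2)>T_2(1)=\lim_M\mathrm{Gain}_2(M)/M$, the theorem follows. ∎
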